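\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sv}{\mathsf{v}}

\title[Deviation of eigenvalue counts]{A devil's staircase in the large deviations of eigenvalue counts for tridiagonal matrices with vanishing potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the discrete Schr\"odinger operator on $N$ sites whose potential is $N^{-\alpha}$ times an i.i.d. sequence with both tails decaying like $\exp(-Ct^\beta)$. For a fixed energy $\lambda\in(-2,2)$, the fraction $\kappa$ of eigenvalues above $\lambda$ satisfies a large deviation principle at speed $N^{1+\alpha\beta}$. For every $\beta>1$, and in particular for Gaussian potentials, we prove that the rate function is strictly convex, is differentiable at every irrational $\kappa$, and has a corner at every rational $\kappa\in(0,1)$ other than the typical value. For these $\beta$, conditioning on an atypical $\kappa\in(0,1)$ orders the potential. Its local limits have period $q$ when $\kappa=m/q$ and are quasi-periodic with frequency $\kappa$ when $\kappa$ is irrational, and the density of states opens a gap next to $\lambda$. For $\beta\le1$ we compute the rate function exactly. Its graph is a convex polygon determined by the rational approximations of $\arccos(\lambda/2)/\pi$.
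\end{abstract}

\maketitle

\section{Introduction}
Let $\mathfrak a(1),\mathfrak a(2),\dots$ be independent copies of a real random variable $\mathfrak a$, and let $\alpha>0$. The one-dimensional random Schr\"odinger operator with vanishing potential acts by
\begin{equation}
H_N^\alpha\varphi(k)=\varphi(k-1)+\varphi(k+1)+N^{-\alpha}\mathfrak a(k)\varphi(k),\qquad \varphi(0)=\varphi(N+1)=0 .
\end{equation}
As a matrix,
\begin{equation}
H_N^\alpha=H_N^\infty+\operatorname{diag}(V),\qquad V=\big(N^{-\alpha}\mathfrak a(1),\dots,N^{-\alpha}\mathfrak a(N)\big),
\end{equation}
where $H_N^\infty$ is the adjacency matrix of the path with $N$ vertices.

The bulk statistics of this model at $\alpha=\frac12$ were found by Kritchevski, Valk\'o and Vir\'ag \cite{KVV}. Han \cite{Han} studied the deviations of its top eigenvalue under several assumptions on the tails of $\mathfrak a$. To push the top eigenvalue below $2$ one has to move a positive fraction of the spectrum. For Weibull tails of exponent $\beta\ge2$, the Hoffman--Wielandt inequality is used in \cite{Han} to bound the probability of this by $\exp(-cN^{1+\alpha\beta})$, with no claim of sharpness. This raises a general question. How unlikely is it that a prescribed fraction of the eigenvalues lies above a given energy, and what does the potential look like when this happens?

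For full random matrices such questions are well studied. The empirical spectral measure satisfies a large deviation principle for the Gaussian ensembles \cite{BAG} and for Wigner matrices with tails heavier than Gaussian \cite{BC}. Majumdar, Nadal, Scardicchio and Vivo \cite{MNSV} computed, by the Coulomb gas method, the rate function for the fraction of positive eigenvalues in the Gaussian ensembles. The only interior singularity they found is at the typical value. For tridiagonal matrices with independent entries of order one, Guionnet and Memin \cite{GM} proved a large deviation principle for the empirical measure at speed $N$, with a non-explicit rate function. Dworaczek Guera and Memin \cite{DM} treated the top eigenvalue for entries with Gaussian tails.

We show that for $H_N^\alpha$ the answer depends on arithmetic. Already for Gaussian potentials, the rate function has a first order phase transition at every atypical rational fraction. The conditioned potential is a crystal whose period is the denominator of that fraction. It moves eigenvalues by opening a spectral gap at the chosen energy, as in the Peierls instability of one-dimensional metals \cite{Pe}.

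\subsection{Statement of main results}
Throughout we assume that for some $\beta>0$ and $C\in(0,\infty)$,
\begin{equation}\label{tail}
\lim_{t\to\infty}t^{-\beta}\log\PP(\mathfrak a>t)=\lim_{t\to\infty}t^{-\beta}\log\PP(\mathfrak a<-t)=-C .
\end{equation}
We fix an energy $\lambda\in(-2,2)$ and write
\[
\lambda=2\cos\theta,\qquad \theta\in(0,\pi),\qquad \kappa_0=\theta/\pi .
\]
For $v\in\R^N$ let $\cN(v)$ be the number of eigenvalues of $H_N^\infty+\operatorname{diag}(v)$ in $(\lambda,\infty)$, and let $\cE(v)=\sum_i|v_i|^\beta$. Put $\cN_N=\cN(V)$. The typical value of $\cN_N/N$ is $\kappa_0$. For $\kappa\in[0,1]$ define
\begin{equation}\label{defI}
I(\kappa)=\inf\Big\{\liminf_{k\to\infty}\frac{\cE(v^{(k)})}{N_k}:\ v^{(k)}\in\R^{N_k},\ N_k\to\infty,\ \frac{\cN(v^{(k)})}{N_k}\to\kappa\Big\}.
\end{equation}

\begin{theorem}\label{thm1}
Assume \eqref{tail}, and let $\alpha>0$ and $\lambda\in(-2,2)$.
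\begin{enumerate}
\item (Large deviations) The function $I$ is convex and continuous on $[0,1]$ and vanishes only at $\kappa_0$. The variables $\cN_N/N$ satisfy a large deviation principle with speed $N^{1+\alpha\beta}$ and rate function $CI$. In particular,
\begin{equation}\label{onesided}
\lim_{N\to\infty}\frac{\log\PP(\cN_N\ge\kappa N)}{N^{1+\alpha\beta}}=-CI(\kappa),\qquad \kappa_0<\kappa<1 .
\end{equation}
\item (Tails lighter than exponential) Let $\beta>1$. Then $I$ is strictly convex, and it is differentiable at $\kappa\in(0,1)$ \textbf{if and only if} $\kappa$ is irrational or $\kappa=\kappa_0$.
\item (Exponential and stretched exponential tails) Let $0<\beta\le1$. Then $I$ is the supremum of the affine functions whose graphs lie on or below $(\kappa_0,0)$ and all the points
\begin{equation}\label{points}
\left(\frac mn,\ \frac1n\Big|2\sin\theta\,\tan\frac{m\pi-n\theta}{2}\Big|^\beta\right),\qquad m,n\in\Z,\quad n\ge1,\quad|m-n\kappa_0|<1 .
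\end{equation}
Thus $I$ is piecewise linear away from $\kappa_0$, and its corners can accumulate only at $\kappa_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In case (2), the maximizer of $s\kappa-I(\kappa)$ is a continuous nondecreasing function of $s$ with a plateau at every rational height in $(0,1)\setminus\{\kappa_0\}$. This is the devil's staircase of the title. We make no claim about the total length of the plateaus.

In case (3) the arithmetic of the energy matters instead. For example, when $\beta=1$, formula \eqref{points} gives $I'(\kappa_0+)=\pi\sin\theta$ if $\kappa_0$ is irrational, and $I'(\kappa_0+)=2r\tan(\frac{\pi}{2r})\sin\theta$ if $\kappa_0$ has reduced denominator $r$.
\end{remark}

We next describe the conditioned matrix when $\beta>1$. Put
\[
p=\frac{\beta+1}{\beta-1},
\]
so that $p=3$ for Gaussian tails, and consider the discrete nonlinear Schr\"odinger equation
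\begin{equation}\label{nls}
u_{n+1}+u_{n-1}+|u_n|^{p-1}u_n=\lambda u_n,\qquad n\in\Z .
\end{equation}
Extend $V$ by zero outside $\{1,\dots,N\}$, and let $J$ be uniform on $\{1,\dots,N\}$ and independent of $V$.

\begin{theorem}\label{thm2}
Assume \eqref{tail} with $\beta>1$, and let $\alpha>0$, $\lambda\in(-2,2)$ and $\kappa\in(\kappa_0,1)$. Condition on $\{\cN_N\ge\kappa N\}$. Then the laws of $(V_{J+n})_{n\in\Z}$ are tight in $\R^\Z$. Every limit law is carried by sequences $v_n=|u_n|^{p-1}$, where $u$ is a bounded nonzero real solution of \eqref{nls}. Moreover:
\begin{enumerate}
\item (Rational fraction) If $\kappa=m/q$ in lowest terms, then under every limit law $v$ almost surely has minimal period $q$, and $u_{n+q}=(-1)^mu_n$.
\item (Irrational fraction) If $\kappa$ is irrational, there is a bounded non-constant function $\Phi$ on $\R/\Z$, with at most countably many discontinuities, such that
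\[
(V_{J+n})_{n\in\Z}\overset{law}\longrightarrow(\Phi(t+n\kappa))_{n\in\Z},\qquad t\text{ uniform on }\R/\Z .
\]
\item (Spectral gap) There is $\delta=\delta(\beta,\lambda,\kappa)>0$ such that the fraction of eigenvalues of $H_N^\alpha$ in $(\lambda-\delta,\lambda]$ tends to zero in conditional probability.
\item (Gaussian tails) Let $\beta=2$. If $\lambda\notin\{-1,0\}$, then every interval $(\kappa_0,\kappa_0+\epsilon)$ contains a positive measure set of irrational $\kappa$ for which $\Phi$ can be chosen real analytic. For every $\lambda\in(-2,2)$ and all irrational $\kappa$ close enough to $1$, $\Phi$ cannot be chosen continuous.
\end{enumerate}
\end{theorem}

\begin{remark}\label{symmetry}
Conjugation by $\operatorname{diag}((-1)^i)$ changes the sign of $H_N^\infty$. This gives the symmetry $(v,\lambda,\kappa)\mapsto(-v,-\lambda,1-\kappa)$, which reduces deviations below $\kappa_0$ to deviations above it. Also, the proofs use only that the coupling $N^{-\alpha}$ tends to zero. It may be replaced by any positive $\epsilon_N\to0$, however slowly decaying, and the speed is then $N\epsilon_N^{-\beta}$.
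\end{remark}

\begin{remark}
The event $\{\cN_N\ge k\}$ says that the $k$-th largest eigenvalue exceeds $\lambda$, so \eqref{onesided} gives the tail of each bulk eigenvalue at energies inside the band. Take the median, $\kappa=\frac12$, with $0<\lambda<2$ and $\beta>1$. Then $u_{n+1}+u_{n-1}=0$, so the limiting potential alternates between $0$ and $\lambda$, and $I(\frac12)=\lambda^\beta/2$. This is half the cost of shifting the whole spectrum by $\lambda$.
\end{remark}

The proof for $\beta>1$ identifies $I$ with the minimal average action of a variational problem for the Pr\"ufer phase, and then follows the ideas of Aubry--Mather theory \cite{AL,M82}. For monotone twist maps, Mather \cite{M90} (see also Bangert \cite{Ba}) showed that the minimal action is differentiable at irrational rotation numbers. He also showed that it is differentiable at a rational one exactly when there is an invariant curve of periodic orbits. Our action is singular and the twist degenerates where $u_n=0$, so we prove the versions we need, using calibrating functions as in weak KAM theory \cite{Fa}. We then exclude curves of periodic orbits for every real $p>1$. For odd integers $p$ this is the familiar finiteness of periodic points of H\'enon-type maps \cite{FM}. The other exponents, and the spectral gap, rest on the second variation in Lemma \ref{second}.

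That extremal potentials solve a nonlinear Schr\"odinger equation goes back to Keller \cite{Ke}. Extremal problems for higher eigenvalues on an interval, under $L^\beta$ constraints with $\beta\ge1$, are treated in \cite{WMZ}. There the equation is an integrable ODE. The arithmetic effects found here come from the lattice.

\subsection{Plan of the paper}
Section \ref{sec2} proves the three parts of Theorem \ref{thm1} in order. Section \ref{sec3} proves Theorem \ref{thm2}.

\section{Proof of Theorem \ref{thm1}}\label{sec2}

\subsection{The phase and the large deviation principle}
Let $u$ be a nonzero real solution of
\begin{equation}\label{lin}
u_{n+1}+u_{n-1}+v_nu_n=\lambda u_n .
\end{equation}
It has no two consecutive zeros. Write $u_n=R_n\cos x_n$ and $u_{n+1}=R_n\cos(x_n+\theta)$ with $R_n>0$. Then \eqref{lin} becomes
\begin{equation}\label{tan}
\tan x_n=\tan(x_{n-1}+\theta)+\frac{v_n}{\sin\theta}.
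\end{equation}
More precisely, let $K_v$ be the time $v$ flow on $\R$ of the vector field $\cos^2x/\sin\theta$, which we call a \emph{kick}. It fixes the points of $\frac\pi2+\pi\Z$. We take
\[
x_n=F_{v_n}(x_{n-1}),\qquad F_v(x)=K_v(x+\theta).
\]
A \emph{path} is a finite or infinite sequence $(x_n,v_n)$ obeying this recursion. It determines $u$ up to a positive factor.

The map $F_v(x)$ is smooth in $(v,x)$, strictly increasing in $x$ and nondecreasing in $v$. It commutes with $x\mapsto x+\pi$ and satisfies $|F_v(x)-x|<2\pi$. Differentiating \eqref{tan}, and using continuity where $u_n=0$, gives
\begin{equation}\label{diff}
R_n^2\,dx_n=R_{n-1}^2\,dx_{n-1}+\frac{u_n^2}{\sin\theta}\,dv_n .
\end{equation}

\begin{lemma}\label{phase}
\begin{enumerate}
\item Along every path, $\cN(v_1,\dots,v_N)=(x_N-x_0)/\pi+O(1)$, with an absolute constant.
\item Any $x$ can be joined to any $y$ modulo $\pi$ by a path of at most three steps, with potentials bounded in terms of $\theta$.
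\item Suppose $F_{v_2}F_{v_1}(x)=y$. For $(x',y')$ near $(x,y)$ there is a smooth function $t(x',y')$ with $t(x,y)=0$ and $F_{v_2+t}F_{v_1+t}(x')=y'$. The size of the neighbourhood and the Lipschitz constant of $t$ are uniform for bounded $v_1,v_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_0=-\pi/2$, then $u_{n+1}$ is a positive multiple of $\det(\lambda-H_n^\infty-\operatorname{diag}(v_1,\dots,v_n))$. By Sturm's theorem the sign changes of $u$ count the eigenvalues above $\lambda$. They correspond to the passages of the phase through $\frac\pi2+\pi\Z$, all of which are upward. Changing $x_0$ changes $x_N-x_0$ by less than $\pi$. This proves (1).

For any $z$, one of $z$ and $z+\theta$ has distance at least $\frac12\min(\theta,\pi-\theta)$ from $\frac\pi2+\pi\Z$. So by \eqref{tan} a single bounded kick takes one of $x+\theta$, $x+2\theta$ to one of $y$, $y-\theta$ modulo $\pi$. This proves (2). By \eqref{diff}, the $t$-derivative of $F_{v_2+t}F_{v_1+t}(x)$ at $0$ is $(u_1^2+u_2^2)/(R_2^2\sin\theta)>0$. Hence (3) follows from the implicit function theorem and compactness.
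\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}, case (1)]
By Lemma \ref{phase}(1), $\cN$ is additive under concatenation of vectors, up to $O(1)$ per piece. A diagonal argument shows that the infimum in \eqref{defI} is attained and that $I$ is lower semicontinuous. Now concatenate $\lfloor N/N_k\rfloor$ copies of $v^{(k)}$, pad with zeros, and let $k$ grow slowly with $N$. This gives $v^{(N)}\in\R^N$ for every $N$, with
\[
\cN(v^{(N)})/N\to\kappa,\qquad\cE(v^{(N)})/N\to I(\kappa).
\]
We call such a sequence \emph{optimal for $\kappa$}.

Concatenating optimal sequences shows that $I$ is convex. The constant potentials $\mp4$ show that $I(0)$ and $I(1)$ are finite. Hence $I$ is finite and continuous on $[0,1]$. If $\cE(v)=o(N)$, then $\operatorname{diag}(v)$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(N)$, so $\cN(v)/N\to\kappa_0$. Thus $I$ vanishes exactly at $\kappa_0$, and it is strictly monotone on each side of $\kappa_0$.

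Let $0<C'<C<C''$. By \eqref{tail}, $\mathbb E\exp(C'|\mathfrak a|^\beta)<\infty$, so Markov's inequality gives
\begin{equation}\label{markov}
\PP(\cE(V)\ge sN)\le\exp\big(-C'sN^{1+\alpha\beta}+O(N)\big).
\end{equation}
If $F\subset[0,1]$ is closed, then $\cN(v)/N\in F$ implies $\cE(v)/N\ge\min_FI-o(1)$, by \eqref{defI} and compactness. This proves the upper bound.

By \eqref{tail} there is $c_0>0$ with $\PP(\mathfrak a\ge t)\ge c_0\exp(-C''t^\beta)$ for all $t\ge0$. Since $\cN$ is nondecreasing in each coordinate,
\[
\PP(\cN_N\ge\cN(v))\ge\prod_{i=1}^N\PP(V_i\ge|v_i|)\ge c_0^N\exp\big(-C''N^{\alpha\beta}\cE(v)\big).
\]
Apply this to a sequence optimal for $\kappa'>\kappa$ and let $\kappa'\downarrow\kappa$. This proves \eqref{onesided}. As $I$ is strictly increasing on $[\kappa_0,1]$, the event $\{\kappa\le\cN_N/N<\kappa+\epsilon\}$ has the same rate. Remark \ref{symmetry} and the continuity of $I$ now give the lower bound for all open sets.
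\end{proof}

\subsection{Optimal paths for $\beta>1$}
In this subsection and the next, $\beta>1$. Let
\[
\Gamma(c)=\max_{0\le\kappa\le1}\big(\pi c\kappa-I(\kappa)\big).
\]
A \emph{calibration of slope $c$} is a continuous function $W:\R\to\R$ such that $W(x+\pi)=W(x)+\pi c$ and the \emph{defect}
\[
D(x,v)=|v|^\beta+\Gamma(c)-W(F_v(x))+W(x)
\]
is nonnegative for all $x,v$. Note that $D$ is continuous and $D(x,v)=|v|^\beta+O(1)$. By Lemma \ref{phase}(1), along any path
\begin{equation}\label{sumD}
\sum_{n=1}^ND(x_{n-1},v_n)=\cE(v)+N\Gamma(c)-\pi c\,\cN(v)+O(1).
\end{equation}
A path indexed by $\Z$ is \emph{calibrated} if all its steps have zero defect. Calibrated paths have uniformly bounded potentials, so those with $x_0\in[0,\pi]$ form a compact set in the product topology. Every finite piece of a calibrated path minimizes $\cE$ among paths with the same length and endpoints.

\begin{lemma}
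For every $c\in\R$ there is a calibration of slope $c$.
\end{lemma}

\begin{proof}
Call $\cE(v)+N\Gamma(c)-c(x_N-x_0)$ the action of a path of length $N$. If $x_N-x_0=M\pi$ with $M\in\Z$, then repeating the path gives $\cE(v)\ge NI(M/N)$, so the action is nonnegative. By Lemma \ref{phase}(2) any path can be closed up in this way with bounded extra action. So all actions are bounded below by a constant $-B$.

Let $S(y)\in[-B,0]$ be the infimum of the actions of finite paths ending at $y$, including the empty path. Then $S$ is $\pi$-periodic, and $W(y)=S(y)+cy$ has nonnegative defect.

It remains to check continuity. A path of action at most $1$ has bounded potentials, because the parts before and after any given step have action at least $-B$. Its endpoint can therefore be moved by a small $\epsilon$ with a change $O(|\epsilon|)$ in action, uniformly. For this, apply Lemma \ref{phase}(3) to the last two steps, or move the starting point if there are fewer than two. Hence $S$ is Lipschitz.
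\end{proof}

\begin{lemma}\label{order}
Let $W$ be a calibration.
\begin{enumerate}
\item For each calibrated path there are $\sigma\in\{-1,0,1\}$ and a normalization of $u$ such that $v_n=\sigma|u_n|^{p-1}$ for all $n$. With this normalization, $W$ is differentiable at $x_0$ and
\begin{equation}\label{Wprime}
W'(x_0)=\beta\sigma R_0^2\sin\theta .
\end{equation}
\item Two distinct calibrated paths satisfy $x_n<x_n'$ for all $n$, or $x_n>x_n'$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a piece with at least two steps. By \eqref{diff}, the gradient of its final phase with respect to the potentials is a nonzero multiple of $(u_n^2)_n$. The Lagrange condition gives $|v_n|^{\beta-1}\operatorname{sgn}v_n=\mu u_n^2$. Any two consecutive sites determine $\mu$, so one value serves for all $n$. Rescaling $u$ gives the first claim, because $p-1=2/(\beta-1)$.

For $y$ near $x_0$, let $\phi_-(y)$ and $\phi_+(y)$ be the costs $\cE$ of the two-step paths from $x_{-2}$ to $y$ and from $y$ to $x_2$ given by Lemma \ref{phase}(3). These are $C^1$ functions, and
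\[
\phi_+(x_0)-\phi_+(y)\le W(y)-W(x_0)\le\phi_-(y)-\phi_-(x_0).
\]
So $W'(x_0)$ exists and equals $\phi_-'(x_0)$. At $y=x_0$ we have $d\phi_-=\beta\sigma(u_{-1}^2+u_0^2)\,dt$, while $R_0^2\sin\theta\,dy=(u_{-1}^2+u_0^2)\,dt$ by \eqref{diff}. This gives \eqref{Wprime}.

(2) By (1), $u$ obeys a second order recursion, so a calibrated path is determined by any two consecutive steps. Suppose $x_n=x_n'$ for some $n$. Following the first path up to time $n$ and the second afterwards gives a calibrated path. It must equal both, so the two paths coincide.

It remains to exclude a crossing, say $x_0<x_0'$ and $x_1>x_1'$. Since kicks fix $\frac\pi2+\pi\Z$, the four points $x_0+\theta$, $x_0'+\theta$, $x_1$, $x_1'$ then lie in one component of the complement of that set. By \eqref{tan} there are $w,w'$ with $F_w(x_0)=x_1'$ and $F_{w'}(x_0')=x_1$. They satisfy $w+w'=v_1+v_1'$, and both lie strictly between $v_1'$ and $v_1$. By strict convexity,
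\[
D(x_0,w)+D(x_0',w')=|w|^\beta+|w'|^\beta-|v_1|^\beta-|v_1'|^\beta<0,
\]
which is impossible.
\end{proof}

Let $\cA\subset\R$ be the closed $\pi$-periodic set of initial points $x_0$ of calibrated paths. By Lemma \ref{order} and compactness, the path is a continuous function of $x_0\in\cA$. Write $x_1=f(x_0)$ and $v_1=\sv(x_0)$. Then $f$ is an increasing bijection of $\cA$. When $\cA$ is nonempty we extend $f$ affinely across the gaps of $\cA$, and obtain the lift of a homeomorphism of $\R/\pi\Z$.

We use the following facts about such maps \cite[Chapter 11]{KH}. There is a rotation number, written $\pi\rho$, with $|f^n(x)-x-n\pi\rho|\le\pi$. It is the mean of $f(x)-x$ under every invariant probability measure. If $\rho=m/q$ in lowest terms, invariant measures are carried by points with $f^q(x)=x+m\pi$, and these have exact period $q$ modulo $\pi$. If $\rho$ is irrational, there is a unique invariant probability measure. Its support $\mathcal M$ is minimal, and is either the circle or a Cantor set. Its distribution function $h$ is continuous and satisfies
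\begin{equation}\label{semi}
h(x+\pi)=h(x)+1,\qquad h(f(x))=h(x)+\rho .
\end{equation}
We also write $\mathcal M$ for the lift of the support to $\R$.

\begin{lemma}\label{limit}
Let $\kappa\in(0,1)$, let $\pi c$ be a subgradient of $I$ at $\kappa$, and let $W$ be a calibration of slope $c$. Then $\cA\ne\emptyset$ and $\rho=\kappa$.

Moreover, let $v=v^{(N)}\in\R^N$ be random, with $\cN(v)/N\to\kappa$ and $\cE(v)/N\to I(\kappa)$ in probability. Extend $v$ by zero, take $x_0=0$, and let $J$ be an independent uniform site. Then the laws of $(x_{J+n}\bmod\pi,\,v_{J+n})_{n\in\Z}$ are tight. Every limit is the law of a calibrated path whose initial point has an $f$-invariant distribution on $\cA/\pi\Z$.
\end{lemma}

\begin{proof}
We have $I(\kappa)+\Gamma(c)=\pi c\kappa$. So by \eqref{sumD} the average defect tends to zero in probability, and hence $D(x_{J+n-1},v_{J+n})\to0$ in probability for each $n$. This gives tightness, and shows that limits are carried by calibrated paths. Limits are shift invariant because $J$ is uniform. The function $F_v(x)-x$ is bounded, continuous and $\pi$-periodic in $x$. By Lemma \ref{phase}(1) its mean under any limit is $\pi\kappa$. Applying this to an optimal sequence gives $\cA\neq\emptyset$ and $\rho=\kappa$.
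\end{proof}

In this situation \eqref{sumD} shows that calibrated paths have mean cost $I(\kappa)$ per site. If $\kappa>\kappa_0$ they all have $\sigma=1$, since nonpositive potentials give $x_n-x_0\le n\theta$. So $u$ solves \eqref{nls}.

The next lemma says that the optimal potential can be multiplied by $p$ without changing the rotation number.

\begin{lemma}\label{second}
Let $(x_n,v_n)$ be a calibrated path with $\sigma=1$. Let $x_n^t$ be the phase for the potential $tv$, with $x_0^t=x_0$. Then
\[
x_n<x_n^p<x_n+\pi\qquad\text{for all }n\ge2 .
\]
\end{lemma}

\begin{proof}
The phase $x_n^t$ is nondecreasing in $t$. By \eqref{diff} its derivative at $t=1$ is a positive multiple of $\sum_{i=1}^nv_iu_i^2>0$. This proves the first inequality.

Suppose $x_n^p\ge x_n+\pi$. The first inequality, applied from time $n$, gives $x_{n+2}^p>x_{n+2}+\pi$. So after replacing $n$ by $n+2$, there is $s\in(0,p-1)$ with $x_n^{1+s}=x_n+\pi$. Let $\xi$ solve \eqref{lin} with potential $(1+s)v$ and $(\xi_0,\xi_1)=(u_0,u_1)$. Then $(\xi_n,\xi_{n+1})$ is a multiple of $(u_n,u_{n+1})$.

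For $1\le i\le n$ put $y_i=\xi_i/u_i$ if $u_i\neq0$. If $u_i=0$, then $v_i=0$ and we put $y_i=0$. For small $\epsilon$, the sequence $u+\epsilon\xi$ solves \eqref{lin} at the sites $1,\dots,n$ with potential
\[
v_i^\epsilon=v_i\Big(1+\frac{\epsilon sy_i}{1+\epsilon y_i}\Big).
\]
Its initial phase is $x_0$. Its final phase equals $x_n$ modulo $\pi$, hence equals $x_n$ by continuity in $\epsilon$. So $\cE(v^\epsilon)$ has a local minimum at $\epsilon=0$. But the coefficient of $\epsilon^2$ in $\cE(v^\epsilon)$ is
\[
\beta s\Big(\frac{(\beta-1)s}{2}-1\Big)\sum_{i=1}^nv_i^\beta y_i^2 ,
\]
and the bracket is negative because $s<p-1=2/(\beta-1)$. Therefore $v_i\xi_i=0$ for $1\le i\le n$. Then $\xi$ solves the same equation as $u$ at these sites, so $\xi_i=u_i$ and $|u_i|^{p}=|v_iu_i|=0$ there. This is impossible.
\end{proof}

\subsection{The corners of the rate function}

\begin{proof}[Proof of Theorem \ref{thm1}, case (2): strict convexity and smooth points]
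Fix a calibration of slope $c$. By Lemma \ref{limit}, $\pi c$ can be a subgradient of $I$ at only one point of $(0,1)$, namely $\rho$. So $I$ is strictly convex. Constant potentials give $0\le I(\kappa)\le|\lambda-2\cos\pi\kappa|^\beta$, so $I'(\kappa_0)=0$.

Let $\kappa$ be irrational, and suppose that $\pi c_1<\pi c_2$ are both subgradients at $\kappa$. Take calibrations $W_1,W_2$ with slopes $c_1,c_2$, and let $f,h,\mathcal M$ belong to $W_1$. Apply Lemma \ref{limit} to one optimal sequence and to both calibrations. It shows that the paths starting in $\mathcal M$ are calibrated for both. So $U=(W_2-W_1)/(\pi(c_2-c_1))$ satisfies $U(x+\pi)=U(x)+1$, and for $x\in\mathcal M$,
\[
U(f(x))-U(x)=\frac{\Gamma(c_2)-\Gamma(c_1)}{\pi(c_2-c_1)}=\kappa .
\]
By \eqref{semi} and minimality, $U-h$ is constant on $\mathcal M$. By \eqref{Wprime}, $U'=0$ at every point of $\mathcal M$.

The function $h$ is constant on the closure of each gap of $\mathcal M$. For $x\in\mathcal M$ and $y>x$, put $y'=\max(\mathcal M\cap[x,y])$. Then $h(y)-h(x)=U(y')-U(x)=o(y-x)$ as $y\downarrow x$, and the same holds from the left. So $h'=0$ at every point of $\R$, which contradicts $h(x+\pi)=h(x)+1$.
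\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}, case (2): rational points]
By Remark \ref{symmetry} we may take $\kappa=m/q\in(\kappa_0,1)$, in lowest terms. Then $q\ge2$. Suppose $I$ is differentiable at $\kappa$, with $I'(\kappa)=\pi c$, and fix a calibration of slope $c$.

\emph{Step 1: every $z\in\R$ lies in $\cA$ and satisfies $f^q(z)=z+m\pi$.}
Take $\kappa'>\kappa$ and a sequence optimal for $\kappa'$. By \eqref{sumD}, its total defect is $N\omega(\kappa')+o(N)$, where
\[
\omega(\kappa')=I(\kappa')-I(\kappa)-\pi c(\kappa'-\kappa)=o(\kappa'-\kappa).
\]
The sequence $z_j=x_{jq}-jm\pi$, $0\le j\le N/q$, has increments bounded in terms of $q$, and it increases in total by $\pi N(\kappa'-\kappa)+o(N)$. So for large $N$ there are at least $c_qN(\kappa'-\kappa)$ indices $j$ such that $z_j\le z+k\pi\le z_{j+1}$ for some integer $k$. Here $c_q>0$ depends only on $q$.

Fix $L$. Each site belongs to at most $2L+1$ of the windows $[jq-L,jq+L]$. If $\kappa'$ is close to $\kappa$ and $N$ is large, one of the above indices therefore has a window inside $[1,N]$ with total defect at most $1/L$. Shift time by $jq$, shift the phase by $(jm+k)\pi$, and let $L\to\infty$. By compactness we obtain a calibrated path with
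\[
x_0\le z\le x_q-m\pi .
\]
The same argument with $\kappa'<\kappa$ gives a calibrated path with $x_0'\ge z\ge x_q'-m\pi$. Now $x_0\le x_0'$ and $x_q\ge x_q'$, so the two paths coincide by Lemma \ref{order}. This proves the claim.

Consequently, for every $z$ there is a nonzero solution $u=u^z$ of \eqref{nls} with initial phase $z$ and
\begin{equation}\label{anti}
u_{n+q}=(-1)^mu_n .
\end{equation}
Indeed $v$ is $q$-periodic, so $|u_{n+q}|=|u_n|$, and the sign is given by $x_{n+q}=x_n+m\pi$. The solution depends continuously on $z$, because $z$ fixes it up to a positive factor and $v_1+v_2=|u_1|^{p-1}+|u_2|^{p-1}$ fixes that factor. We show that no such family exists.

\emph{Step 2: $p$ is an odd integer.}
The $u^z$ are infinitely many solutions of the polynomial system
\[
u_n^p=\lambda u_n-u_{n+1}-u_{n-1},\qquad n\in\Z/2q\Z .
\]
On its solution set, every polynomial agrees with one of degree less than $p$ in each variable. So the polynomial functions on this set form a space of dimension at most $p^{2q}$, and the set is finite. This is a contradiction.

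\emph{Step 3: $p$ is not an odd integer.}
Let $u^*$ be the solution with $z=-\pi/2$, so that $u_0^*=0$, and let $(x_n,v_n)$ be its path. The phase has exact period $q$ modulo $\pi$, so $u_1^*,\dots,u_{q-1}^*$ are nonzero. Solving \eqref{nls} at the sites $1,\dots,q-1$ therefore gives
\[
u_{q-1}=P(u_0,u_1),\qquad u_q=G(u_0,u_1),
\]
with $P$ and $G$ real analytic near $(0,u_1^*)$.

At this point $\partial G/\partial u_1=\xi_q$, where $\xi$ solves the linearized equation with $\xi_0=0$ and $\xi_1=1$. The linearized equation is \eqref{lin} with potential $pv$, so $\xi$ has phase $x_n^p$. Since $x_q\in\frac\pi2+\pi\Z$, Lemma \ref{second} gives $\xi_q\ne0$. By the implicit function theorem, the equation $G(u_0,u_1)=(-1)^mu_0$ is locally equivalent to $u_1=\psi(u_0)$, with $\psi$ real analytic.

As $z$ varies near $-\pi/2$, the value $t=u_0^z=R_0\cos z$ covers a neighbourhood of $0$. By \eqref{anti}, equation \eqref{nls} at site $0$ reads
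\[
|t|^{p-1}t=\lambda t-\psi(t)-(-1)^mP(t,\psi(t)).
\]
The right side is analytic at $0$. The left side is not, since $p$ is not an odd integer. This contradiction completes the proof.
\end{proof}

\subsection{The exact rate function for $\beta\le1$}
Now let $0<\beta\le1$. Define
\[
g(x)=\tfrac12(2\sin\theta\tan x)^\beta\quad(0\le x<\tfrac\pi2),\qquad g(x)=\infty\quad(x\ge\tfrac\pi2).
\]

\begin{lemma}\label{twopoint}
Let $\Sigma>0$. On every closed subinterval of $[0,\Sigma/2]$, the function $x\mapsto g(x)+g(\Sigma-x)$ attains its minimum at an endpoint.
\end{lemma}

\begin{proof}
We may assume $s=\Sigma/2<\pi/2$. Consider $g(s+t)+g(s-t)$ for $0\le t\le s$, and put $T=\tan s$, $\tau=\tan t$. The derivative $g'(x)$ is a positive multiple of $\sin^{\beta-1}x\,\cos^{-\beta-1}x$. Hence, where our function is finite, its derivative has the sign of
\[
\frac12\log\frac{g'(s+t)}{g'(s-t)}=(1+\beta)\operatorname{artanh}(\tau T)-(1-\beta)\operatorname{artanh}(\tau/T).
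\]
If $T\ge1$ this is positive, so the function increases until it becomes infinite.

If $T<1$ the function is finite throughout. The right side is then a power series in $\tau$, with coefficients $((1+\beta)T^k-(1-\beta)T^{-k})/k$ for odd $k$. These change sign at most once, from positive to negative. If they do, the series divided by a suitable power of $\tau$ is decreasing. In all cases the function is monotone, or first increases and then decreases.
\end{proof}

Fix $c,e\ge0$ such that the affine function $\pi c(\kappa-\kappa_0)-e$ lies on or below the points \eqref{points}. Let $\cY$ be the additive semigroup consisting of $0$ and the positive numbers $m\pi-n\theta$ with $n\ge1$. For $y\in\cY\setminus\{0\}$ let $n(y)$ be the least such $n$, and put
\[
\ell(y)=cy-e\,n(y),\qquad\ell(0)=0 .
\]
Then $\ell(y+y')\ge\ell(y)+\ell(y')$. Our assumption gives $\ell(y)\le2g(y/2)$, and hence also $\ell(y)\le\frac12\ell(2y)\le g(y)$. So by Lemma \ref{twopoint},
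\begin{equation}\label{pair}
g(x)+g(x')\ge\ell(x+x')\qquad\text{whenever }x,x'\ge0,\ x+x'\in\cY .
\end{equation}

\begin{lemma}\label{Q}
There is a function $Q:(-\frac\pi2,\frac\pi2)\to\R$ such that
\begin{align}
Q(a)+Q(b)&\ge\ell(a+b)&&\text{if }a+b\in\cY,\label{Q1}\\
Q(a)+Q(b)&\le\big(\sin\theta\,(\tan a+\tan b)\big)^\beta&&\text{if }a+b\ge0 .\label{Q2}
\end{align}
\end{lemma}

\begin{proof}
For $0\le b<\pi/2$ let
\[
Q(b)=\inf_{y\in\cY}\big(g(b+y)-\ell(y)\big).
\]
Then $-c\pi/2\le Q(b)\le g(b)$ and $Q(0)=0$. Extend $Q$ as an odd function.

Suppose first that $a,b\ge0$. Then \eqref{Q1} follows from \eqref{pair} and the superadditivity of $\ell$, and \eqref{Q2} follows from $Q\le g$ and the concavity of $t^\beta$.

Otherwise we may write $a=-d$ and $b=d+s$, with $d>0$ and $s\ge0$. If $s\in\cY$, then $Q(d)\le g(d+s+y)-\ell(s)-\ell(y)$ for every $y\in\cY$. So $Q(d)\le Q(d+s)-\ell(s)$, which is \eqref{Q1}.

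For \eqref{Q2}, put $\gamma(r)=\frac12\big(2\sin\theta\,(\tan(d+r)-\tan d)\big)^\beta$ for $0\le r\le s$. Then $\gamma(r)\ge g(r)$, and $\gamma(s)$ is at most the right side of \eqref{Q2}. Let $y\in\cY$ with $d+y<\pi/2$. We claim that
\begin{equation}\label{claim}
Q(d+s)+\ell(y)\le\min\{g(d+s+y),\ g(d+s)+g(y)\}\le g(d+y)+\gamma(s).
\end{equation}
The first inequality follows from the definition of $Q$ and from $\ell\le g$. If $s\le y$, apply Lemma \ref{twopoint} with $\Sigma=d+s+y$ on the interval $[0,\min(y,d+s)]$, which contains $s$. It bounds the minimum by $g(s)+g(d+y)$. If $s>y$, the concavity of $t^\beta$ gives
\[
g(d+s)-g(d+y)\le\gamma(s)-\gamma(y)\le\gamma(s)-g(y).
\]
This proves \eqref{claim}. Taking the infimum over $y$ gives $Q(d+s)-Q(d)\le\gamma(s)$, and \eqref{Q2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}, case (3)]
Let $y=m\pi-n\theta\in(-\pi,\pi)$. Consider the potential equal to $2\sin\theta\tan(y/2)$ on $n\Z$ and to zero elsewhere. Starting from $y/2$, the phase rotates to $m\pi-y/2$ and is then kicked to $m\pi+y/2$. So the graph of $I$ lies on or below the points \eqref{points}. Being convex and continuous, $I$ is at most the stated supremum.

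Conversely, take an affine function on or below all the points. It has the form $\pi c(\kappa-\kappa_0)-e$ with $e\ge0$, and by Remark \ref{symmetry} we may assume $c\ge0$. We must show that it is at most $I(\kappa)$ when $\kappa>\kappa_0$.

Take a sequence optimal for $\kappa$ and replace $v$ by its positive part. This does not raise the cost or lower the final phase. Multiplying $v$ by a number in $(0,1]$, we can then arrange that $x_N=x_0+M\pi$, where $M$ is an integer, $M/N\to\kappa$ and $M\pi>N\theta$. So it suffices to prove that every such closed path with $v\ge0$ satisfies
\begin{equation}\label{closed}
\cE(v)\ge c(M\pi-N\theta)-eN .
\end{equation}

Regard the sites as cyclically ordered, and set to zero any potential whose kick does not move the phase. Number the remaining kicks cyclically by $j=1,\dots,k$. Kick $j$ moves the phase, modulo $\pi$, from $-a_j$ to $b_j$, where $|a_j|,|b_j|<\pi/2$ and $a_j+b_j>0$. Its potential is $\sin\theta\,(\tan a_j+\tan b_j)$. If the next kick comes $n_j$ sites later, then
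\[
y_j:=b_j+a_{j+1}=m_j\pi-n_j\theta,\qquad m_j\in\Z,\qquad\sum_jn_j=N,\qquad\sum_jm_j=M .
\]

Suppose $k\ge2$ and $y_j\le0$ for some $j$. Vary $b=b_j$ in $[-a_j,\,b_{j+1}-|y_j|]$, keeping $a_{j+1}=y_j-b$. The path remains closed, with the same $M$ and with $v\ge0$. The potential of kick $j$ is affine in $\tau=\tan b$. The potential of kick $j+1$ is concave in $\tau$, because
\[
\frac{d}{d\tau}\tan(b+|y_j|)=\big(\cos|y_j|-\tau\sin|y_j|\big)^{-2}
\]
is nondecreasing on this interval. So the cost is concave in $\tau$, and it is least at an endpoint, where one of the two kicks disappears. By induction on $k$ we may therefore assume that all $y_j>0$. This holds automatically when $k=1$.

Now $y_j\in\cY$, and Lemma \ref{Q} gives
\[
\cE(v)\ge\sum_j\big(Q(a_j)+Q(b_j)\big)=\sum_j\big(Q(b_j)+Q(a_{j+1})\big)\ge\sum_j\ell(y_j)\ge\sum_j(cy_j-en_j).
\]
This is \eqref{closed}. Finally, the points \eqref{points} satisfy $|m/n-\kappa_0|<1/n$. Only finitely many of them have first coordinate outside a given neighbourhood of $\kappa_0$, which gives the last assertion.
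\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec3}
In this section $\beta>1$ and $\kappa\in(\kappa_0,1)$. We fix a subgradient $\pi c$ of $I$ at $\kappa$ and a calibration $W$ of slope $c$. We first show that every optimal potential has a spectral gap just below $\lambda$.

\begin{lemma}\label{gap}
\begin{enumerate}
\item If two nonzero solutions $\xi,\eta$ of \eqref{lin} with the same potential satisfy $\xi_i\eta_i=0$ for $1\le i\le4$, then their zeros alternate on these sites and $v_2=v_3=\lambda$.
\item There is $\delta>0$ such that, for every calibrated path and every positive multiple $L$ of $4$,
\[
\cN(v_1+2\delta,\dots,v_L+2\delta)=\kappa L+O(1),
\]
with an absolute implied constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Neither solution has two consecutive zeros, so the zeros alternate. At each of the sites $2$ and $3$, one solution is nonzero and vanishes at both neighbours. Its equation gives $v_i=\lambda$.

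(2) Write $F^{(4)}_v=F_{v_4}F_{v_3}F_{v_2}F_{v_1}$. We claim that $F_v^{(4)}(z)<F_{pv}^{(4)}(z)$ for every calibrated path and every $z\in\R$. If not, $F^{(4)}_{tv}(z)$ is constant for $1\le t\le p$. Then \eqref{diff} gives $\sum_{i=1}^4v_i\xi_i^2=0$, where $\xi$ solves \eqref{lin} with initial phase $z$. Since $v_i=|u_i|^{p-1}$, part (1) applies to $\xi$ and $u$. It shows that $v_2=v_3$, and also that exactly one of $u_2,u_3$ vanishes. These two statements are incompatible.

By compactness there is $\delta>0$ with $F^{(4)}_{v+2\delta}\le F^{(4)}_{pv}$ for all calibrated paths. Iterating, the phase at time $L$ for the potential $v+2\delta$, started from $x_0$, lies in $[x_L,x_L^p]$. By Lemma \ref{second} it is within $\pi$ of $x_L$. Since $|x_L-x_0-\pi\kappa L|\le\pi$, Lemma \ref{phase}(1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}, cases (1), (2) and (3)]
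By \eqref{onesided} and \eqref{markov}, the events $\{\cN_N\ge(\kappa+\epsilon)N\}$ and $\{\cE(V)\ge(I(\kappa)+\epsilon)N\}$ have conditional probability tending to zero. On the conditioning event, $\cE(V)/N\ge I(\kappa)-o(1)$. So Lemma \ref{limit} applies to $V$ under the conditional law. Together with Lemma \ref{order}(1), this gives tightness and the representation $v_n=|u_n|^{p-1}$.

By Lemma \ref{gap}(2), for a calibrated potential the asymptotic fraction of eigenvalues above any energy in $[\lambda-2\delta,\lambda]$ is $\kappa$. If the potential has period $r$, the interior of this interval lies in a spectral gap, and Floquet theory gives $r\kappa\in\Z$.

If $\kappa=m/q$, invariant measures are carried by points with $f^q(x)=x+m\pi$. The corresponding potentials are $q$-periodic and satisfy \eqref{anti}. By the previous paragraph they have no smaller period. This proves (1).

If $\kappa$ is irrational, the invariant measure is unique, and so is the limit law. Let $h^{-1}:\R\to\mathcal M$ be the right continuous inverse of $h$. By \eqref{semi}, the function $\Phi=\sv\circ h^{-1}$ represents the limit. It is bounded and has at most countably many discontinuities. It is not constant, because no calibrated potential is periodic. This proves (2).

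For (3), fix a multiple $L$ of $4$ and cut $V$ into blocks of length $L$. By Lemma \ref{limit}, with conditional probability tending to one, all but $o(N)$ blocks are within $\delta$ in each coordinate of a piece of a calibrated potential. Lemma \ref{gap}(2) and the approximate additivity of $\cN$ give
\[
\cN(V_1+\delta,\dots,V_N+\delta)\le\kappa N+O(N/L)+o(N).
\]
The left side is the number of eigenvalues of $H_N^\alpha$ above $\lambda-\delta$, and at least $\kappa N$ eigenvalues lie above $\lambda$. Letting $L\to\infty$ proves (3).
\end{proof}

For the last part we use two classical results.
\begin{itemize}
\item (Moser's invariant curve theorem, see \cite[\S\S32--34]{SM} and \cite[Appendix 8]{Ar}.) Suppose a real analytic area preserving map has an elliptic fixed point whose multipliers are not roots of unity of order at most $4$, and whose first Birkhoff coefficient is nonzero. Then every neighbourhood of the point contains invariant analytic curves on which the map is analytically conjugate to an irrational rotation. After rescaling, these curves are $C^1$-close to the invariant ellipses of the linear part. Their rotation numbers form a set of positive measure.
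\item (Ushiki's theorem \cite{Us}.) A diffeomorphism of $\R^2$ that extends to a holomorphic automorphism of $\mathbb C^2$ has no saddle connection. That is, no unstable branch of a hyperbolic fixed point is a stable branch of a hyperbolic fixed point.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm2}, case (4)]
Now $p=3$. Let $T(u_0,u_1)=(u_1,\lambda u_1-u_1^3-u_0)$ be the map defined by \eqref{nls}. It is an odd, area preserving polynomial automorphism. In the linear coordinate $\zeta=R_0e^{ix_0}$,
\[
T\zeta=e^{i\theta}\zeta+\frac{i}{\sin\theta}\big(\operatorname{Re}e^{i\theta}\zeta\big)^3 .
\]

\emph{Fractions near $\kappa_0$.} If $\lambda\notin\{-1,0\}$, the origin satisfies the non-resonance condition, and its first Birkhoff coefficient is $3/(8\sin\theta)\neq0$. So there are arbitrarily small invariant analytic curves $R_0=r(x_0)$ as in Moser's theorem. Such a curve and its reflection through the origin enclose the same area, so they meet. Orbits are dense on both, so they coincide, and $r$ is $\pi$-periodic.

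Along the curve write $\tilde\sv(x)=u_1^2$, and let $\tilde f(x)=F_{\tilde\sv(x)}(x)$ be the induced map of the phase, with rotation number $\pi\kappa$. We show that its orbits are calibrated. Choose $W$ with $W'=2r^2\sin\theta$, and let $c>0$ be its slope. With $y=F_v(x)$,
\[
\partial_v\big(v^2-W(F_v(x))\big)=2v-2r(y)^2\cos^2y=2\big(v-\tilde\sv(\tilde f^{-1}(y))\big).
\]
This has the sign of $v-\tilde\sv(x)$. Indeed, if $x+\theta\in\frac\pi2+\pi\Z$, then $y=\tilde f(x)$ for all $v$. Otherwise $v>\tilde\sv(x)$ implies $x':=\tilde f^{-1}(y)>x$, and then $F_{\tilde\sv(x')}(x')=F_v(x)$ forces $\tilde\sv(x')<v$. The case $v<\tilde\sv(x)$ is symmetric.

So $v^2-W(F_v(x))+W(x)$ is minimized at $v=\tilde\sv(x)$. By \eqref{diff}, the minimum has $x$-derivative $-W'(\tilde f(x))\,r(x)^2/r(\tilde f(x))^2+W'(x)=0$. Hence it is a constant $-\Gamma'$. Summing along optimal sequences gives $I(\kappa')\ge\pi c\kappa'-\Gamma'$ for all $\kappa'$. Summing along an orbit of $\tilde f$ gives equality at $\kappa$. Therefore $\Gamma'=\Gamma(c)$, $W$ is a calibration, and $\pi c$ is a subgradient at $\kappa$.

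As $c>0$, we have $\kappa>\kappa_0$, and $\kappa\to\kappa_0$ as the curve shrinks. For this calibration $f=\tilde f$ and $\sv=\tilde\sv$, and $h$ is an analytic diffeomorphism. So $\Phi=\sv\circ h^{-1}$ is analytic.

\emph{Fractions near $1$.} We first show that $\cA\ne\R$ when $\kappa$ is close to $1$. Suppose instead that $\kappa_k\uparrow1$ have calibrations $W_k$ with $\cA=\R$, normalized by $W_k(0)=0$. Bounded solutions of \eqref{nls} satisfy $\sup u_n^2\le|\lambda|+2$. So by \eqref{Wprime} the $W_k$ are uniformly Lipschitz. A subsequence converges to a calibration, and taking limits of calibrated paths shows that it has $\cA=\R$ and $\rho=1$.

For this calibration $f-\pi$ has fixed points. They correspond to solutions with $u_{n+1}=-u_n$, so that $u_n^2=\lambda+2$. Thus there is exactly one modulo $\pi$. It gives two opposite fixed points of $-T$, which are hyperbolic because the derivative has trace $2\lambda+6>2$. Between two consecutive fixed points of $f-\pi$, every orbit travels from one to the other. The image of this interval under the continuous injective map $x_0\mapsto(u_0,u_1)$ is therefore a saddle connection of $-T$. This contradicts Ushiki's theorem.

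So for irrational $\kappa$ close to $1$, the set $\mathcal M$ is a Cantor set. Let $x<x'$ be the endpoints of one of its gaps. The images of the gap are disjoint modulo $\pi$, so the two calibrated paths satisfy $x_n'-x_n\to0$, and hence $v_n'-v_n\to0$. Both potentials lie in the support of the limit law. If $\Phi$ could be chosen continuous, then $v'-v$ would be almost periodic, so $v'=v$. The corresponding solutions $u,u'$ of \eqref{lin} are linearly independent and satisfy $(u_n-u_n')(u_n+u_n')=0$ for all $n$. Lemma \ref{gap}(1) then gives $v\equiv\lambda$. This is impossible, since no calibrated potential is periodic when $\kappa$ is irrational.
\end{proof}

\end{document}
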